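# The Smoothness of the Augustin Information in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case Hölder smoothness of the Augustin information, as a function of its order, is determined for light-tailed input distributions. These are the distributions under which the Rényi divergences from a reference output measure have finite moments of all degrees. For any such input on any channel with a countably generated output σ-algebra, the Augustin information is shown to be twice continuously differentiable at all positive orders, four times above order 1/9, six times above order 1/5, and infinitely often above order 1/2. A threshold is given for every real exponent greater than two. All of these thresholds are attained by a single discrete input distribution with a finite exponential moment, on the channel that rounds its input at random. On the scalar Gaussian channel, the Augustin information of the same input is infinitely differentiable on no interval of orders below 1/2. For finitely supported inputs, the Augustin information is shown to be real analytic.

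## 1. Introduction

The mutual information is the least average Kullback–Leibler divergence of the output distributions of a channel from a common probability measure. Using the order $\alpha$ Rényi divergence $D_\alpha$ instead gives the Augustin information [2], [3]:
$$I_\alpha(p;W)=\inf_q\int D_\alpha(W(x)\|q)\,p(dx).\tag{1}$$
The sphere packing exponent for the composition $p$ is a Legendre transform of a rescaling of $\alpha\mapsto I_\alpha(p;W)$. The critical rate corresponds to $\alpha=1/2$.

Nakiboğlu proved that the Rényi divergence is analytic in its order, and he bounded all of its derivatives in terms of a divergence of larger order [1, Lemmas 11, 12]. For the Augustin information of a finitely supported $p$ he obtained one continuous derivative [1, Lemma 17(e)]. We determine how many derivatives survive the infimum in (1) when $p$ is controlled through moments rather than through its support.

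The answer depends on the order. For $s>1$ let
$$M_s=\max_{0\le t\le1}\frac{|t-t^{s-1}|}{1+t^s},\qquad \alpha_s^*=\frac{M_s^2}{1+M_s^2}.\tag{2}$$
For light-tailed inputs and $k\ge2$, the Augustin information is $k$ times continuously differentiable on $(\alpha_k^*,\infty)$. It can fail to be so on every interval below $\alpha_k^*$.

| $k$ | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_k^*$ | $0$ | $(3\sqrt3-5)/4$ | $1/9$ | $1/5$ | $\to1/2$ |

We fix the notation in §1.1 and the model in §1.2. The results are compared with earlier work in §1.3.

### 1.1 Notational Conventions

We write
$$g_p(\alpha)=(\alpha-1)I_\alpha(p;W),\qquad \rho=\frac{1-\alpha}{\alpha},$$
and we drop the subscript $p$ when it is clear. Primes and superscripts in parentheses denote derivatives with respect to the order. The total variation norm is $\|\cdot\|$, the $L^s$ norm is $\|\cdot\|_s$, and the binary entropy is $\hbar$. The letters $c$ and $C$ denote positive constants that may change from line to line.

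### 1.2 Channel Model

A channel $W$ is a transition probability whose output σ-algebra is countably generated. Then (1) is well defined for every input distribution [1, §5.4].

**Definition 1.** An input distribution $p$ is *light-tailed* for $W$ if for all $\beta>1$ and $r\ge2$ there is a probability measure $q_0$ with $\int D_\beta(W(x)\|q_0)^r\,p(dx)<\infty$.

Our examples use two channels with real inputs.

- The *rounding channel* $W_{\rm R}$ has output $\lfloor x+U\rfloor$, where $U$ is uniform on $[0,1)$. For $q_0(y)\propto e^{-|y|}$ on the integers, $D_\beta(W_{\rm R}(x)\|q_0)\le|x|+C$.
- The *Gaussian channel* $W_{\rm G}$ adds standard normal noise. For $q_0=W_{\rm G}(0)$, $D_\beta(W_{\rm G}(x)\|q_0)=\beta x^2/2$.

On both channels, every input with finite moments of all degrees is light-tailed. On any channel, a discrete input is light-tailed if $\ln(1/p(X))$ has finite moments of all degrees, as the choice $q_0=\sum_xp(x)W(x)$ shows.

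### 1.3 Previous Work and Main Contributions

The closest earlier result is [1, Lemma 17(e)]. Cheng and Nakiboğlu later established the existence of the Augustin mean for general input distributions [4]. Cheng, Gao, and Hsieh proved continuity and concavity properties in the quantum setting [5]. We know of no earlier result on the higher smoothness of (1) for general channels.

**I.** For finitely supported $p$, the Augustin information is real analytic in the order (Lemma 2). This is a direct application of the implicit function theorem. The coordinates we use come from the correspondence between the Augustin and Rényi means found by Augustin, Poltyrev [7], and Shayevitz [8]; see [1, Lemma 18].

**II.** On compact intervals above $\alpha_r^*$, the Hölder norm of exponent $r\ge2$ of $g_p$ is bounded in terms of the $r$th moment of a Rényi divergence of larger order (Theorem 1). The constant does not depend on $p$ or $W$.

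The number $M_s$ is known as the numerical radius of the quarter turn on the real space $\ell_s^2$; see [9]. We reach it by reducing an $L^s$ inequality to a two-point inequality, a method used for Markov semigroups in [10], [11]. The order $1/2$ has appeared before as an endpoint of the contraction estimates of Tsai, Wang, Cheng, and Li [6].

**III.** None of the thresholds can be lowered, and the threshold $1/2$ for infinite differentiability is sharp already for the Gaussian channel (Theorem 2).

In our examples a small change of the order is amplified along a chain of increasingly rare input letters. This competition between amplification and decay is familiar from the Ising model on the Cayley tree [13] and from the differentiability theory of discounted dynamic programs [14], [15]. The extremal chain was suggested by the $\ell^s$ spectrum of the random walk on a regular tree [12].

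## 2. Preliminaries

### 2.1 The Augustin Information and Mean

We use the following facts.

**(F1)** $D_\alpha$ is nonnegative and nondecreasing in $\alpha$. If $q\ge\eta q_0$, then $D_\alpha(w\|q)\le D_\alpha(w\|q_0)-\ln\eta$ [1, Lemmas 1, 2, 8]. Consequently, restricting (1) to $q\ge\eta q_0$ raises the infimum by at most $-\ln(1-\eta)$.

**(F2)** For finitely supported $p$, the infimum in (1) has a unique minimizer $q_{\alpha,p}$, the Augustin mean. Given $q$, the *tilted channel* has densities proportional to $w_x^\alpha q^{1-\alpha}$, where $w_x$ is the density of $W(x)$. The Augustin mean is the only probability measure equivalent to $\sum_xp(x)W(x)$ that is the output distribution of its own tilted channel under $p$ [1, Lemma 13].

**(F3)** For finitely supported $p$, $D_\alpha(W(x)\|q_{\alpha,p})\le-\ln p(x)$ [1, Lemma 16(a)].

**(F4)** If $p$ and $\tilde p$ are supported in a common set of $N$ points and $\delta=\|p-\tilde p\|/2$, then $|I_\alpha(p;W)-I_\alpha(\tilde p;W)|\le\hbar(\delta)+\delta\ln N$ [1, §3.2 and Lemma 13(a)].

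**(F5)** Suppose an output event $A$ has probability one on the support of $p$ and probability zero on the support of $\tilde p$. Then
$$I_\alpha((1-\omega)p+\omega\tilde p;W)=(1-\omega)I_\alpha(p;W)+\omega I_\alpha(\tilde p;W)+\hbar(\omega).$$
This follows by minimizing separately over $q(\cdot|A)$, $q(\cdot|A^c)$, and $q(A)$.

### 2.2 Hölder Norms

Let $J$ be a compact interval of positive length, let $r>0$, and let $k=\lceil r\rceil-1$. Put $|f|_J=\sup_J|f|$ and
$$\|f\|_{r,J}=\max_{i\le k}|f^{(i)}|_J+\sup_{\phi\ne\eta\in J}\frac{|f^{(k)}(\phi)-f^{(k)}(\eta)|}{|\phi-\eta|^{r-k}}.$$
The norm is infinite if these derivatives do not exist. By the Arzelà–Ascoli theorem, it is lower semicontinuous under pointwise convergence.

For integers $0\le i<r$ and $0<h\le|J|/2$, Taylor's formula and the equivalence of norms on polynomials give $h^i|f^{(i)}|_J\le C(|f|_J+h^r\|f\|_{r,J})$. Optimizing $h$ gives the standard interpolation inequality
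$$|f^{(i)}|_J\le C\,|f|_J^{1-i/r}\,\|f\|_{r,J}^{i/r}.\tag{3}$$

**Definition 2.** The *smoothness* $\varsigma_{p,W}(\phi)$ is the supremum of the $r$ for which $\alpha\mapsto I_\alpha(p;W)$ has finite norm $\|\cdot\|_{r,J}$ on some $J$ containing $\phi$ in its interior.

### 2.3 The Critical Orders

The substitution $t^s=e^{-2\tau}$ turns (2) into
$$M_s=\max_{\tau\ge0}\frac{\sinh(|1-2/s|\,\tau)}{\cosh\tau}.\tag{4}$$
Hence $\alpha_s^*<1/2$ for all $s>1$, and $\alpha_s^*\le\alpha_r^*$ whenever $r/(r-1)\le s\le r$. Moreover, $r\mapsto\alpha_r^*$ is an increasing bijection from $[2,\infty)$ onto $[0,1/2)$. We denote its inverse by $\kappa$, and we set $\kappa(\alpha)=\infty$ for $\alpha\ge1/2$.

The entries of the table come from $M_3^2=(2\sqrt3-3)/9$, $M_4^2=1/8$, and $M_6^2=1/4$. The critical orders enter the analysis through the following estimate, proved in Appendix A.

**Lemma 1.** Let $s>1$ and let $J\subset(\alpha_s^*,\infty)$ be compact. Let $(X,Y)$ be any random pair and $\alpha\in J$. If $a=a(X)$ and $b=b(Y)$ belong to $L^s$ and satisfy
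$$a+(1-\alpha)\mathbf E[b|X]=f,\qquad \mathbf E[a|Y]-\alpha b=h,\tag{5}$$
then $\|a\|_s+\|b\|_s\le C(\|f\|_s+\|h\|_s)$, where $C$ depends only on $s$ and $J$.

## 3. The Augustin Information as a Function of the Order

We treat finitely supported inputs in §3.1 and arbitrary inputs in §3.2. The lemmas are proved in Appendix A and the theorem in Appendix B.

### 3.1 Finitely Supported Input Distributions

Let $p$ be positive on a finite input set, and let $w_x$ be the density of $W(x)$ with respect to a common dominating measure $\nu$. For a real vector $\mu=(\mu_x)$ define
$$q=\Big(\sum_xe^{\mu_x}w_x^\alpha\Big)^{1/\alpha},\qquad \pi(x,y)=e^{\mu_x}w_x(y)^\alpha q(y)^{1-\alpha},\tag{6}$$
with $\pi=0$ where $w_x=0$.

Lemma 2 shows that exactly one $\mu$ gives $\pi$ the input marginal $p$. For this $\mu$, regarded as a function of $\alpha$, let $(X,Y)$ have density $\pi$. Expectations and $L^s$ norms refer to this law, which depends on the order. Define
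$$\xi=\ln\frac{w_X(Y)}{q(Y)},\qquad a_j=\mu_X^{(j)},\qquad b_j=(\ln q)^{(j)}(Y),\qquad S=(\ln\pi)'=\xi+a+(1-\alpha)b,\tag{7}$$
where $a=a_1$ and $b=b_1$. These variables do not depend on $\nu$. Finally, let $Kf=\mathbf E[\mathbf E[f(X)|Y]|X]$ and
$$Q_\alpha(\tilde a,\tilde b)=\mathbf E\big[(\xi+\tilde a+(1-\alpha)\tilde b)^2-(1-\alpha)\tilde b^2\big].$$

**Lemma 2.** Let $p$ be positive on a finite input set and let $\alpha>0$.

(a) There is a unique $\mu$ for which $\pi$ has input marginal $p$. For this $\mu$, $q$ is the density of $q_{\alpha,p}$, and $\mu_x=\ln p(x)-(\alpha-1)D_\alpha(W(x)\|q_{\alpha,p})$.

(b) The vector $\mu$ is real analytic in $(\alpha,p)$, and $I_\alpha(p;W)$ is real analytic in $\alpha$. At a fixed order, a variation $\dot p$ produces the variation $\dot\mu$ determined by
$$(\mathrm{Id}+\rho K)\dot\mu=\dot p/p.\tag{8}$$

(c) We have
$$\mathbf E[S|X]=0,\qquad \mathbf E[S|Y]=b,\tag{9}$$
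$$g'=\mathbf E[\xi],\qquad g''=\mathbf E[\xi S]=Q_\alpha(a,b),\qquad g'''=\mathbf E[S^3-(1-\alpha)b^3-3b^2].\tag{10}$$

(d) If $\alpha<1$, then $Q_\alpha(a,\tilde b)\le g''(\alpha)\le Q_\alpha(\tilde a,b)$ for all bounded $\tilde a(X)$ and $\tilde b(Y)$.

The next lemma bounds the variables in (7) without reference to the size of the support.

**Lemma 3.** Let $r\ge2$ and $\beta>1$, and let $J\subset(\alpha_r^*,\beta)$ be a compact interval. For a finitely supported $p$ and a probability measure $q_0$, put $d(x)=D_\beta(W(x)\|q_0)$ and $\Gamma=\|1+d(X)\|_r$. Then for $\alpha\in J$ and integers $1\le j\le r-1$,
$$\|\xi\|_r\le C\Gamma,\qquad \|a_j\|_{r/j}+\|b_j\|_{r/j}\le C\Gamma^j,$$
where $C$ depends only on $(r,\beta,J)$. If $J\subset(1/2,\beta)$, the same holds for all integers $1\le j<r$.

### 3.2 Arbitrary Input Distributions

**Theorem 1.** Let $r\ge2$ and $\beta>1$ be real numbers, and let $J\subset(\alpha_r^*,\beta)$ be a compact interval. There is a constant $C=C(r,\beta,J)$ such that for every channel $W$, input distribution $p$, and output probability measure $q_0$,
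$$\|g_p\|_{r,J}\le C\int\big(1+D_\beta(W(x)\|q_0)\big)^r\,p(dx).\tag{11}$$

**Corollary 1.** If $p$ is light-tailed for $W$, then $\varsigma_{p,W}(\alpha)\ge\kappa(\alpha)$ for all $\alpha>0$. In particular, $I_\alpha(p;W)$ is $k$ times continuously differentiable on $(\alpha_k^*,\infty)$ for each integer $k\ge2$, and it is infinitely differentiable on $(1/2,\infty)$.

Away from order one, the corollary follows by dividing $g_p$ by $\alpha-1$. Near order one, $g_p$ is infinitely differentiable and $g_p(1)=0$, so the quotient extends smoothly. The extension equals $I_1(p;W)$ at one because $I_\alpha(p;W)$ is monotone in $\alpha$.

## 4. Examples

We first construct finitely supported inputs that are very sensitive to the order near one prescribed value. We then combine them into a single input. The proofs are in Appendix C.

**Definition 3.** Let $0<\theta<1<\lambda$. A channel with real inputs *amplifies at the order $\phi$ with parameters $(\theta,\lambda)$* if there are $i\in\{1,2\}$ and input distributions $p_n,\tilde p_n$ with the following properties for all large $n$.

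1. Each is supported on at most $n+3$ points of $[0,\infty)$, has all atoms at least $c\theta^n$, and satisfies $\mathbf E[e^X]\le C$.
2. $\|\tilde p_n-p_n\|\le C\theta^n$.
3. The difference $f_n=g_{\tilde p_n}-g_{p_n}$ satisfies $|f_n^{(i)}(\phi)|\ge c(\theta\lambda^i)^n$.

For a compact interval $J\ni\phi$ of positive orders and $r>2$, (F4) and (3) then give
$$|f_n|_J\le Cn\theta^n,\qquad \|f_n\|_{r,J}\ge c\,n^{-r}(\theta\lambda^r)^n.\tag{12}$$

### 4.1 The Rounding Channel

**Lemma 4.** At every $\phi\in(0,1/2)$, the channel $W_{\rm R}$ amplifies with parameters satisfying $\theta\lambda^{\kappa(\phi)}=1$.

The inputs are truncated geometric distributions on a shifted copy of the integers, with one additional atom at each end. By (12), the bound (11) fails whenever $J$ contains an order below $\alpha_r^*$, even for finitely supported inputs on this one channel.

### 4.2 The Gaussian Channel

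**Lemma 5.** At every $\phi\in(0,1/2)$, the channel $W_{\rm G}$ amplifies with some parameters $(\theta,\lambda)$.

Here the inputs are equally spaced constellations with nearly geometric probabilities. The spacing and the decay are matched so that $K$ is close to a shift. Inverting $\mathrm{Id}+\rho K$ then multiplies a disturbance by about $-\rho$ from each point to the next, and $\rho>1$ exactly when the order is below $1/2$.

### 4.3 One Input Distribution for All Orders

Let $\mathcal E$ be the set of discrete probability measures $p$ on $\mathbb R$ with $\sum_xp(x)e^{|x|}<\infty$. It is a complete metric space under the distance $\sum_x|p(x)-\tilde p(x)|e^{|x|}$. Its members are light-tailed for both $W_{\rm R}$ and $W_{\rm G}$.

**Theorem 2.** There is a dense $G_\delta$ subset of $\mathcal E$ all of whose members $p$ satisfy both of the following.

(a) $\varsigma_{p,W_{\rm R}}(\alpha)=\kappa(\alpha)$ for every $\alpha>0$.

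(b) $\varsigma_{p,W_{\rm G}}(\alpha)<\infty$ if and only if $\alpha<1/2$.

Thus the inequality in Corollary 1 can be an equality at all orders simultaneously.

## 5. Discussion

The results carry over to the sphere packing exponent $E_{sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$, where $E_0(\rho)=\rho I_{1/(1+\rho)}(p;W)$. For light-tailed $p$ we have $d^2E_0/d\rho^2=-\alpha^3g''(\alpha)$. At any $\alpha<1$ with $g''(\alpha)>0$, the inverse function theorem shows that $E_{sp}$ has smoothness $\varsigma_{p,W}(\alpha)$ at the rate where its slope is $-\rho$.

At such rates, the exponent has four continuous derivatives if $\rho<8$, six if $\rho<4$, and infinitely many if $\rho<1$. In Theorem 2 the convex function $g$ is affine on no subinterval of $(0,1/2)$, so $g''>0$ on a dense open subset. Hence none of these ranges can be enlarged. In particular, the sphere packing exponent of a fixed input on the Gaussian channel can fail to be infinitely differentiable on every interval of rates whose slopes lie below $-1$.

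Three questions are left open.

- The input in Theorem 2 comes from a category argument, and we give no closed form for it.
- For the Gaussian channel, we do not determine the least possible smoothness at a given order below $1/2$.
- For infinitely supported inputs, we do not determine when infinite differentiability above $1/2$ improves to analyticity.

## Appendix

### A. Proofs of Lemmas on the Derivatives of the Augustin Information

**Proof of Lemma 1.** Conditional expectations are contractions on $L^s$. So (5) gives
$$\|a\|_s\le\|f\|_s+|1-\alpha|\,\|b\|_s,\qquad \alpha\|b\|_s\le\|a\|_s+\|h\|_s.$$
For $\alpha\ge3/4$ we have $\alpha-|1-\alpha|\ge1/2$, and the claim follows.

For $\alpha\le3/4$, put $v=\sqrt{\alpha(1-\alpha)}\,b$. Then (5) becomes
$$a+\sqrt\rho\,\mathbf E[v|X]=f,\qquad v-\sqrt\rho\,\mathbf E[a|Y]=-\sqrt\rho\,h.$$
Write $z^\#=|z|^{s-1}\operatorname{sgn}z$ and $N^s=\mathbf E[|a|^s+|v|^s]$. Multiply the two equations by $a^\#$ and $v^\#$, add them, and take expectations. Hölder's inequality gives
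$$N^s+\sqrt\rho\,\mathbf E[a^\#v-v^\#a]\le(\|f\|_s+\sqrt\rho\,\|h\|_s)N^{s-1}.$$
By (2) and homogeneity, $|a^\#v-v^\#a|\le M_s(|a|^s+|v|^s)$ pointwise. Hence
$$(1-\sqrt\rho M_s)N\le\|f\|_s+\sqrt\rho\,\|h\|_s.$$
The condition $\sqrt\rho M_s<1$ is equivalent to $\alpha>\alpha_s^*$. ∎

**Proof of Lemma 2.** (a) For the stated $\mu$, the fixed point property in (F2) is exactly (6), with $\pi$ having input marginal $p$. Conversely, suppose $\pi$ has input marginal $p$. Then $q=\sum_x\pi(x,\cdot)$ is a probability density, it is equivalent to $\sum_xp(x)W(x)$, and $\pi(\cdot|x)$ is its tilted channel. So (F2) identifies $q$, and then $\mu$.

(b) Take $\nu=\sum_xW(x)$, so that $0\le w_x\le1$ and $\sum_xw_x=1$. The map $z\mapsto w_x^z$ is holomorphic from $\{\operatorname{Re}z>0\}$ into the bounded measurable functions. At real arguments, $\sum_xe^{\mu_x}w_x^\alpha$ is bounded away from zero. Hence $\ln q$ and $\pi(x,\cdot)$ are real analytic in $(\alpha,\mu)$ for the supremum norm.

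The Jacobian of $\mu\mapsto(\int\pi(x,\cdot)\,d\nu)_x$ is $\operatorname{diag}(p)(\mathrm{Id}+\rho K)$. The operator $K$ is self-adjoint on $L^2(p)$ with spectrum in $[0,1]$, and $\rho>-1$. So the Jacobian is invertible, and the analytic implicit function theorem gives the analyticity of $\mu$ and (8). By (a),
$$g=\sum_xp(x)(\ln p(x)-\mu_x).\tag{A.1}$$
Thus $g$ is analytic. So is $I_\alpha(p;W)$, because $g(1)=0$ and $I_\alpha(p;W)$ is monotone in $\alpha$.

(c) With the same $\nu$, the product of $\pi$ and any polynomial $Z$ in the variables (7) is bounded, locally uniformly in $\alpha$. We may therefore differentiate under the integral:
$$(\mathbf E[Z])'=\mathbf E[Z'+SZ].\tag{A.2}$$
Differentiating $\int\pi\,d\nu=p(x)$ and $\sum_x\pi=q$ gives (9). Thus $\mathbf E[b]=\mathbf E[S]=0$, and (A.1) gives $g'=-\mathbf E[a]=\mathbf E[\xi]$.

Since $\xi'=-b$, we get $g''=\mathbf E[\xi S]$. By (9), this equals $\mathbf E[S^2-(1-\alpha)b^2]=Q_\alpha(a,b)$. Differentiate the last expression using $S'=a_2+(1-\alpha)b_2-2b$. The terms containing $a_2$ and $b_2$ cancel by (9), and the formula for $g'''$ remains.

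(d) By (9), the linear terms vanish when $Q_\alpha$ is expanded around $(a,b)$. Hence
$$Q_\alpha(\tilde a,b)=g''+\mathbf E[(\tilde a-a)^2],\qquad Q_\alpha(a,\tilde b)=g''-\alpha(1-\alpha)\mathbf E[(\tilde b-b)^2].\qquad∎$$

**Proof of Lemma 3.** We may assume $\Gamma<\infty$. Then $q_0$ dominates each $W(x)$, and we take $\nu=q_0$.

*(i) The bound on $\xi$.* Let $\psi=(\alpha-1)D_\alpha(W(X)\|q_{\alpha,p})$. Then $\pi(y|x)=e^{\alpha\xi-\psi}q(y)$ wherever $w_x(y)>0$. Define
$$A_1=-\ln q,\qquad A_2=\psi-\alpha\xi,\qquad A_3=(\beta-\alpha)\xi+(\beta-1)(\ln q-d)+\psi,\qquad A_4=-\psi-d.$$
Each of these satisfies $\mathbf E[e^{A_i}]\le1$.

- For $A_1$ and $A_2$ this is immediate.
- For $A_3$, we have $\mathbf E[e^{A_3}|X=x]=e^{-(\beta-1)d(x)}\int w_x^\beta\,d\nu=1$.
- If $\alpha\ge1$, then $A_4\le0$. If $\alpha<1$, then $e^{-d(x)}\le\int w_x^\alpha\,d\nu$ by (F1), so $\mathbf E[e^{A_4}]\le\int\sum_xe^{\mu_x}w_x^\alpha\,d\nu=\int q^\alpha\,d\nu\le1$.

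The positive part of each $A_i$ therefore has $L^r$ norm at most $C$. The identities
$$-\alpha\xi=A_2+A_4+d,\qquad(\beta-\alpha)\xi=(\beta-1)A_1+A_3+A_4+\beta d$$
now give $\|\xi\|_r\le C\Gamma$.

*(ii) The bounds on $a_j$ and $b_j$.* Give $\xi$ weight one, and give $a_j$ and $b_j$ weight $j$. Weights add under multiplication. The polynomials below have coefficients that are polynomials in $\alpha$ and do not depend on $p$ or $W$.

With $\chi_1=\xi$ and $\chi_j=-jb_{j-1}$ for $j\ge2$, we have
$$(\ln\pi)^{(j)}=a_j+(1-\alpha)b_j+\chi_j,\qquad(\ln(\pi/q))^{(j)}=a_j-\alpha b_j+\chi_j.$$
Differentiate the identities $\int\pi\,d\nu=p(x)$ and $\sum_x\pi/q=1$ a total of $j$ times. This shows that $(a_j,b_j)$ solves (5), where $f$ and $h$ are conditional expectations of polynomials of weight at most $j$ in $\xi$ and the $a_l,b_l$ with $l<j$.

By induction on $j$ and Hölder's inequality, $\|f\|_{r/j}+\|h\|_{r/j}\le C\Gamma^j$. It remains to apply Lemma 1 with $s=r/j$. If $j\le r-1$, this is permitted because $\alpha_s^*\le\alpha_r^*$. If $j<r$ and $J\subset(1/2,\beta)$, it is permitted because $\alpha_s^*<1/2$. ∎

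### B. Proof of Theorem 1

Let $d$ and $\Gamma$ be as in Lemma 3, and assume $\Gamma<\infty$. In steps (i)–(iv), $p$ is finitely supported.

*(i) Integer derivatives.* By (F1), $|g|\le C\Gamma$. By (10) and (A.2), $g^{(i)}=\mathbf E[P_i]$ for $i\ge1$, where $P_i$ is a polynomial of weight at most $i$ in $\xi$ and the $a_j,b_j$ with $j\le\max\{1,i-2\}$. Lemma 3 and Hölder's inequality give $|g^{(i)}|\le C\Gamma^i$ for $1\le i\le r$. This proves (11) for integer $r$.

Now let $k<r<k+1$ with $k$ an integer. It suffices to prove
$$|g^{(k)}(\phi)-g^{(k)}(\eta)|\le C\epsilon^{r-k}\Gamma^r\quad\text{for }\phi,\eta\in J\text{ with }0<\epsilon=|\phi-\eta|\le1.\tag{B.1}$$

*(ii) A truncation estimate.* Let $P$ be a polynomial of weight at most $k$ in variables $Z_l$ of weights $m_l\le k-1$, each smooth in the order. Suppose that at every order between $\phi$ and $\eta$ there is a variable $\Lambda\ge1$ with
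$$|S|\le\Lambda,\qquad|Z_l|\le\Lambda^{m_l},\qquad|Z_l'|\le\Lambda^{m_l+1},\qquad\|\Lambda\|_r\le C\Gamma.$$
We claim that $\mathbf E[P]$ changes by at most $C\epsilon^{r-k}\Gamma^r$ between $\phi$ and $\eta$.

Let $\bar P$ be obtained from $P$ by clipping each $Z_l$ to $[-\epsilon^{-m_l},\epsilon^{-m_l}]$. Then
$$|P-\bar P|\le C\Lambda^k\mathbf 1\{\Lambda>1/\epsilon\}\le C\epsilon^{r-k}\Lambda^r.\tag{B.2}$$
The same bound holds if only some of the variables are clipped. For each $(x,y)$, the product $\pi\bar P$ is Lipschitz in the order. Almost everywhere,
$$|(\pi\bar P)'|=\pi\,|\bar P'+S\bar P|\le C\pi\sum_{i=1}^k\Lambda^i\min\{\Lambda,1/\epsilon\}^{k+1-i}\le C\pi\,\epsilon^{r-k-1}\Lambda^r.$$
Integrate over $(x,y)$ and over the orders between $\phi$ and $\eta$, and use (B.2) at the two endpoints. This proves the claim.

*(iii) The case $k\ge3$, and the case $k=2$ with $\phi,\eta\ge3/4$.* Apply (ii) to $P_k$ with
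$$\Lambda=C\Big(1+|\xi|+\sum_{j\le\max\{2,k-1\}}(|a_j|+|b_j|)^{1/j}\Big).$$
In both cases Lemma 3 gives $\|\Lambda\|_r\le C\Gamma$, so (B.1) holds.

*(iv) The case $k=2$ with $\phi,\eta\le3/4$.* Lemma 3 need not control $a_2$ and $b_2$ here, so we use Lemma 2(d). Let $a_\phi$ be $a$ at the order $\phi$, and let $b_\eta$ be $b$ at the order $\eta$. Clip them to $[-1/\epsilon,1/\epsilon]$ to obtain functions $\bar a$ and $\bar b$, which we hold fixed as the order varies.

By (A.2) and Hölder's inequality,
$$\big|(\mathbf E[|\bar b|^r])'\big|\le\epsilon^{-1}\|S\|_r\|\bar b\|_r^{r-1}.$$
Thus $\|\bar b\|_r$ is Lipschitz in the order with constant $C\Gamma/\epsilon$. It is at most $C\Gamma$ at $\eta$, hence at most $C\Gamma$ between $\phi$ and $\eta$. The same argument applies to $\bar a$.

We can therefore apply (ii) to the variables $\xi,\bar a,\bar b$, with $\Lambda=1+|S|+|\xi|+|b|+|\bar a|+|\bar b|$. Together with (B.2) at each endpoint, this shows that consecutive terms of the list
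$$Q_\phi(a_\phi,\bar b),\qquad Q_\phi(\bar a,\bar b),\qquad Q_\eta(\bar a,\bar b),\qquad Q_\eta(\bar a,b_\eta)$$
differ by at most $C\epsilon^{r-2}\Gamma^r$. By Lemma 2(d), the first term is at most $g''(\phi)$ and the last is at least $g''(\eta)$. Exchanging $\phi$ and $\eta$ gives (B.1).

If $\phi$ and $\eta$ lie on opposite sides of $3/4$, split the interval there. This proves (11) for finitely supported $p$.

*(v) Arbitrary $p$.* For $p$-almost every $x$, the density $w_x=dW(x)/dq_0$ lies in the separable space $L^\beta(q_0)$. The map $x\mapsto w_x$ is weakly measurable, hence measurable.

Let $v_1=1,v_2,\dots$ be probability densities that are dense among the probability densities in $L^\beta(q_0)$. Let $w_{n,x}$ be the first of $v_1,\dots,v_n$ nearest to $w_x$, and let $W_n$ be the resulting channel. Then $w_{n,x}\to w_x$ in $L^\beta$, and $\|w_{n,x}\|_\beta\le3\|w_x\|_\beta$. Hence
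$$D_\beta(W_n(x)\|q_0)\le d(x)+\tfrac{\beta}{\beta-1}\ln3.$$
Since $W_n$ takes finitely many values, the preceding steps bound the norm of $(\alpha-1)I_\alpha(p;W_n)$ by $C\Gamma^r$. By lower semicontinuity, it remains to show that $I_\alpha(p;W_n)\to I_\alpha(p;W)$ for $\alpha\in J\setminus\{1\}$.

By (F1), we may restrict both infima to measures that are at least $\delta q_0$, and let $\delta\downarrow0$ afterwards. Let $q\ge\delta$ be the density of the absolutely continuous part of such a measure. Put $A=\int w_x^\alpha q^{1-\alpha}dq_0$, and define $A_n$ in the same way from $w_{n,x}$. The inequalities of Hölder and Minkowski give
$$|A_n-A|\le\|w_{n,x}-w_x\|_1^\alpha\quad(\alpha<1),\qquad|A_n^{1/\alpha}-A^{1/\alpha}|\le\delta^{\rho}\|w_{n,x}-w_x\|_\alpha\quad(\alpha>1).$$
Both divergences lie in $[0,d(x)+C-\ln\delta]$. Their difference therefore tends to zero uniformly in $q$ for almost every $x$, under an integrable bound. Dominated convergence completes the proof. ∎

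### C. Proofs of the Results on the Examples

**Proof of Lemma 4.**

*(i) The parameters.* Write $\kappa=\kappa(\phi)>2$, and let $t\in(0,1)$ attain $M_\kappa$ in (2). Put
$$\sigma=t^\kappa,\qquad\theta=\sigma^2,\qquad\lambda=t^{-2},$$
so that $\theta\lambda^\kappa=1$. The logarithmic derivative of the function in (4) exceeds $1/\tau-1$, so its maximizer satisfies $\tau\ge1$. Hence $\theta\le e^{-4}$.

*(ii) The inputs.* Define $\epsilon\in(0,1)$ by $\epsilon/(1-\epsilon)=\sigma^{2-1/\phi}$, and let $Z_n=\sum_{l=0}^{2n+1}\sigma^l$. Consider the joint law given, for $0\le j<n$, by
$$Z_n\pi(0,0)=1,\quad Z_n\pi(j+\epsilon,j)=\sigma^{2j+1},\quad Z_n\pi(j+\epsilon,j+1)=\sigma^{2j+2},\quad Z_n\pi(n,n)=\sigma^{2n+1}.$$
Let $p_n$ be its input marginal and let $\tilde p_n=p_{n+1}$. The first two conditions of Definition 3 hold by inspection.

The output marginal is $q(j)=(1+\sigma)\theta^j/Z_n$ for $0\le j\le n$. In the order $\phi$ tilted channel of $q$, the odds of $j+1$ against $j$, given the input $j+\epsilon$, are
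$$(\epsilon/(1-\epsilon))^\phi\,\theta^{1-\phi}=\sigma.$$
These are the odds under $\pi$. By (F2), $q$ is the Augustin mean, and $\pi$ is the law of §3.1 at the order $\phi$.

*(iii) Solving (9).* For $0\le j<n$, the increment $\xi(j+\epsilon,j+1)-\xi(j+\epsilon,j)$ equals $\delta=-\phi^{-1}\ln\sigma>0$. Let $h_j$ be the corresponding increment of $S$, so that
$$h_j=\delta+(1-\phi)(b(j+1)-b(j)).$$
The identity $\mathbf E[S|X]=0$ shows that $S=0$ at the two integer inputs and that
$$S(j+\epsilon,j)=-\frac{\sigma h_j}{1+\sigma},\qquad S(j+\epsilon,j+1)=\frac{h_j}{1+\sigma}.$$
The identity $\mathbf E[S|Y]=b$ then reads $(1+\sigma)^2b(j)=h_{j-1}-\theta h_j$ for $0\le j\le n$, where $h_{-1}=h_n=0$.

Since $\phi=\alpha_\kappa^*$, we have $1/(1-\phi)=1+M_\kappa^2$. Therefore
$$\frac{(1+\sigma)^2}{1-\phi}=(1+\sigma)^2+(t-\sigma/t)^2=1+\theta+\lambda^{-1}+\theta\lambda.$$
Write $h_j=\delta(1+u_j)$ and eliminate $b$. This gives
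$$\theta u_{j+1}+(\lambda^{-1}+\theta\lambda)u_j+u_{j-1}=0\quad(0\le j<n),\qquad u_{-1}=u_n=-1.$$
The characteristic roots are $-\lambda$ and $-\bar\lambda$, where $\bar\lambda=1/(\theta\lambda)=\lambda^{\kappa-1}>\lambda$. Hence
$$u_j=-(1+B_n)(-\lambda)^{j+1}+B_n(-\bar\lambda)^{j+1},$$
$$B_n=\frac{(-\lambda)^{n+1}-1}{(-\bar\lambda)^{n+1}-(-\lambda)^{n+1}}=(\theta\lambda^2)^{n+1}(1+o(1)).$$

*(iv) The second derivative.* By (10),
$$g_{p_n}''(\phi)=\frac{\delta}{(1+\sigma)Z_n}\sum_{j=0}^{n-1}\theta^{j+1}h_j=\frac{\delta^2}{(1+\sigma)Z_n}\sum_{l=1}^n\Big[\theta^l-(1+B_n)(-\bar\lambda)^{-l}+B_n(-\lambda)^{-l}\Big].$$
Extending the last sum to infinity and replacing $Z_n$ by its limit changes this by $o((\theta\lambda^2)^n)$. In the infinite sum, the coefficient of $B_n$ is $(1+\bar\lambda)^{-1}-(1+\lambda)^{-1}<0$. Thus
$$g_{p_n}''(\phi)=A-c(\theta\lambda^2)^n(1+o(1))$$
for constants $A$ and $c>0$. Since $\theta\lambda^2<1$, the third condition of Definition 3 holds with $i=2$. ∎

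**Proof of Lemma 5.** We work at the order $\phi$, so $\rho>1$ and $\phi(1+\rho)=1$. The inputs are the points $j\Delta$ for $0\le j\le n$, and we label them by $j$. Put
$$\theta=e^{-\phi\Delta^2},\qquad\lambda=(1+\rho)/2,\qquad j^-=\max\{j-1,0\}.$$
Call $\mu$ *admissible* if $\pi$ in (6) is a probability density and
$$\mu_j=m-\phi^2\Delta^2j+\zeta_j,\qquad|\zeta_j|\le1,$$
for some constant $m$. By Lemma 2(a), an admissible $\mu$ is the vector associated with the input marginal $p$ of $\pi$. In steps (i)–(iii), $\mu$ is admissible, $\Delta$ is large, and all constants depend only on $\phi$.

*(i) The kernel $K$ is close to a shift.* Let
$$z=y-\phi\Delta,\qquad G_j=e^{\zeta_j-\phi(z-j\Delta)^2/2},\qquad G=\sum_jG_j.$$
Completing the square gives $e^{\mu_j}w_j^\phi\propto G_je^{-\phi^2\Delta z}$. Hence $\pi(j|y)=G_j/G$, and
$$\pi(j,y)\propto G_jG^\rho e^{-\phi\Delta z}\propto\theta^je^{\zeta_j}e^{-\phi(z-(j-1)\Delta)^2/2}G^\rho,\tag{C.1}$$
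with proportionality factors independent of $(j,y)$.

For $j\ge1$, the bounds $G_{j-1}\le G\le C$ show that the last expression in (C.1) has integral between $c\theta^j$ and $C\theta^j$.

For $j=0$, we use $G\ge G_0$ everywhere, $G\le CG_0$ for $z\le0$, and $G\le C$ for $z>0$. We also use
$$\phi(z+\Delta)^2+(1-\phi)z^2=y^2+\phi(1-\phi)\Delta^2,\qquad(z+\Delta)^2\ge y^2+(1-\phi)\Delta^2\quad(z>0).$$
These show that the same expression lies between $c\,\theta^{(1-\phi)/2}e^{-y^2/2}$ and $C\theta^{(1-\phi)/2}e^{-\phi y^2/2}$.

Put $y_0=0$ and $y_j=(j-1+\phi)\Delta$ for $j\ge1$. We have shown that
$$\pi(y|j)\le Ce^{-\phi(y-y_j)^2/2},\qquad p(j+1)/p(j)\le C\theta^{1/2}.\tag{C.2}$$
If $|y-y_j|\le\Delta/4$, then $G_l/G_{j^-}\le Ce^{-\phi(l-j^-)^2\Delta^2/4}$ for every $l$. Combine this with (C.2) and with the reversibility $p(j)K(j,l)=p(l)K(l,j)$. For $\varepsilon=Ce^{-c\Delta^2}$ we obtain
$$K(j,j^-)\ge1-\varepsilon,\qquad K(j,j+l)\le\frac{p(j+l)}{p(j)}\le\varepsilon^l\quad(l\ge1).\tag{C.3}$$

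*(ii) The equation for $a$.* Let $\ell=-\ln\pi(X|Y)$ and $v=\phi a-\mu_X$. Since $\phi\xi=-\ell-\mu_X$, the second identity in (9) gives $\phi^2b=\mathbf E[v-\ell|Y]$. The first then gives
$$(\mathrm{Id}+\rho K)v=\mathbf E[\ell|X]+\rho\,\mathbf E\big[\mathbf E[\ell|Y]\,\big|\,X\big].\tag{C.4}$$

The variable $\mathbf E[\ell|Y]$ is the posterior entropy. An input $l$ places away from the one nearest to $z$ has posterior probability at most $Ce^{-\phi l(l-1)\Delta^2/2}$. So this entropy is at most $C$.

For $j\ge1$,
$$\ell=\tfrac\phi2(y-y_j-\Delta)^2-\zeta_j+\ln G,\qquad|\ln G|\le C+\tfrac\phi2(y-y_j)^2.$$
For $j=0$, we have $0\le\ell\le C+\phi y^2/2$. By (C.2), the right side of (C.4) is therefore $\frac12\phi\Delta^2\mathbf 1\{j\ge1\}+O(\Delta)$, uniformly in $j$. Setting $u_j=2v(j)/(\phi\Delta^2)-\phi$, we get
$$u_j+\rho(Ku)_j=-\mathbf 1\{j=0\}+O(1/\Delta).\tag{C.5}$$

*(iii) The solution grows exponentially.* Let $N_j=\max\{1,|u_0|,\dots,|u_j|\}$. We prove by downward induction on $j$ that
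$$\big|u_j+\rho u_{j^-}+\mathbf 1\{j=0\}\big|\le CN_j/\Delta,\qquad\text{and}\qquad N_j\le2\rho N_{j-1}\ \text{ if }j\ge1.\tag{C.6}$$
Assume the second inequality for all indices greater than $j$. Then (C.3) gives
$$|(Ku)_j-u_{j^-}|\le\Big(2\varepsilon+\sum_{l\ge1}(2\rho\varepsilon)^l\Big)N_j.$$
Together with (C.5), this gives the first inequality, with a constant independent of $j$. For $j\ge1$ and large $\Delta$, it follows that $|u_j|\le\rho N_{j-1}+N_j/2$, which implies the second.

At $j=0$, (C.6) gives $|u_0|\ge\phi/2$ for large $\Delta$. Suppose $|u_0|\le\dots\le|u_{j-1}|$. Then $N_j\le(4\rho/\phi)|u_{j-1}|$, and (C.6) gives
$$|u_j|\ge(\rho-C/\Delta)|u_{j-1}|\ge\lambda|u_{j-1}|.$$
By induction, $|u_n|\ge\phi\lambda^n/2$.

Now fix $\Delta$ large enough for the preceding estimates and for $\varepsilon<1$ and $\theta e^\Delta<1$. From here on, constants may depend on $\Delta$. Averaging (C.5) under $p$ gives $|\mathbf E[u_X]|\le C$. Also $|\mu_n-\mathbf E[\mu_X]|\le Cn$. Hence every admissible $\mu$ satisfies
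$$|a(n)-\mathbf E[a]|\ge c\lambda^n-Cn.\tag{C.7}$$

*(iv) The two inputs.* Let $p_n$ be the input marginal for $\zeta=0$, with $m$ chosen to normalize $\pi$. By (i), $c\theta^j\le p_n(j)\le C\theta^j$, and $\gamma=p_n(n)$ is the smallest atom. Define
$$p^\tau=(1-\tau)p_n+\tau\delta_n\quad(0\le\tau\le\gamma/2),\qquad\tilde p_n=p^{\gamma/2},$$
where $\delta_n$ is the point mass at the last input. The first two conditions of Definition 3 hold.

Let dots denote derivatives in $\tau$. At the order $\phi$, the operator $\rho K$ is positive semidefinite, so (8) gives
$$\frac\gamma2\max_j\dot\mu_j^2\le\sum_jp^\tau(j)\dot\mu_j^2\le\sum_j\frac{\dot p(j)^2}{p^\tau(j)}\le\frac2\gamma.$$
Thus $|\dot\mu_j|\le2/\gamma$, and $\mu$ remains admissible along the whole path.

At every order, averaging (8) gives $\mathbf E[\dot\mu_X]=0$. So (A.1) yields $\dot g=\sum_j\dot p(j)(\ln p^\tau(j)-\mu_j)$. Differentiate in the order and use $\dot p=(\delta_n-p^\tau)/(1-\tau)$:
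$$\frac{\partial}{\partial\tau}g'_{p^\tau}(\phi)=-\frac{a(n)-\mathbf E[a]}{1-\tau}.$$
For large $n$, (C.7) shows that this continuous function of $\tau$ has absolute value at least $c\lambda^n$. It therefore has constant sign. Integrating over $[0,\gamma/2]$ gives the third condition of Definition 3 with $i=1$. ∎

**Proof of Theorem 2.** Let $W$ be either of the two channels, and let $J\subset(0,1/2)$ be a compact interval. Call $r>2$ *supercritical* for $(W,J)$ if $W$ amplifies at some $\phi\in J$ with parameters satisfying $\theta\lambda^r>1$. For such an $r$ and any $N$, we show that
$$\mathcal F=\{p\in\mathcal E:\|g_p\|_{r,J}\le N\}$$
is closed and has empty interior.

*(i) $\mathcal F$ is closed.* Take $q_0$ from §1.2. For $q\ge\delta q_0$, (F1) gives $0\le D_\alpha(W(x)\|q)\le C_\delta e^{|x|}$. So the infimum (1), restricted to such $q$, is Lipschitz on $\mathcal E$. As $\delta\downarrow0$, it converges to $I_\alpha(p;W)$ uniformly in $p$. Thus $p\mapsto g_p(\alpha)$ is continuous, and the lower semicontinuity of the norm shows that $\mathcal F$ is closed.

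*(ii) $\mathcal F$ has empty interior.* Finitely supported distributions are dense in $\mathcal E$. Fix one of them, $p$. Let $p_n,\tilde p_n,f_n,i$ be as in Definition 3, and put $T=\lceil n^{2/3}\rceil$ and $\omega=e^{-2T}$. Define
$$P_n=(1-\omega)p+\omega\,p_n(\cdot-T),\qquad\tilde P_n=(1-\omega)p+\omega\,\tilde p_n(\cdot-T).$$
Both sequences converge to $p$ in $\mathcal E$. Write
$$g_{\tilde P_n}-g_{P_n}=\omega f_n+R_n.$$
Integer translations of the input preserve the Augustin information on both channels. For $W_{\rm R}$, (F5) therefore gives $R_n=0$ for large $n$.

For $W_{\rm G}$, let $\hat W(x)$ be $W_{\rm G}(x)$ conditioned on the side of $T/2$ that contains $x$. Then (F5) applies to $\hat W$. For large $n$, all the inputs involved satisfy $\|\hat W(x)-W_{\rm G}(x)\|\le e^{-T^2/10}$.

Let $P$ be any of $P_n$, $\tilde P_n$, $p_n(\cdot-T)$, and $\tilde p_n(\cdot-T)$. For $\alpha\in J$, on either of the channels $W_{\rm G}$ and $\hat W$,
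$$g_P(\alpha)=\sup_q\sum_xP(x)\ln\int w_x^\alpha q^{1-\alpha}\,dy.$$
At the maximizer, each integral is at least $P(x)\ge e^{-Cn}$, by (F3). Exchanging the two channels changes each integral by at most $e^{-\alpha T^2/10}$, by Hölder's inequality. So the exchange changes $g_P$ by at most $e^{-cn^{4/3}}$, and hence $|R_n|_J\le Ce^{-cn^{4/3}}$.

The distributions $P_n,\tilde P_n,p_n,\tilde p_n$ have bounded fourth moments. Theorem 1 with exponent two therefore gives $\|R_n\|_{2,J}\le C$, and (3) gives $|R_n'|_J\le Ce^{-cn^{4/3}}$. Recall that we may take $i=1$ for $W_{\rm G}$, by the proof of Lemma 5, and we use only the parameters constructed there.

On both channels, then, $g_{\tilde P_n}-g_{P_n}$ has absolute value at most $C\omega n\theta^n$ on $J$. Its $i$th derivative at $\phi$ has absolute value at least $c\,\omega(\theta\lambda^i)^n$. By (3),
$$\|g_{\tilde P_n}-g_{P_n}\|_{r,J}\ge c\,\omega\,n^{-r}(\theta\lambda^r)^n\to\infty.$$
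For large $n$, at least one of $P_n$ and $\tilde P_n$ lies outside $\mathcal F$. So $\mathcal F$ contains no ball.

*(iii) Conclusion.* Remove from $\mathcal E$ the sets $\mathcal F$ for both channels, all $J$ with rational endpoints, all rational $r$ that are supercritical for the parameters of Lemmas 4 and 5, and all integers $N$. By Baire's theorem, a dense $G_\delta$ set remains. Let $p$ belong to it.

Fix $\phi\in(0,1/2)$, and let $(\theta,\lambda)$ be the parameters at $\phi$. Every $r>2$ with $\theta\lambda^r>1$ is supercritical for every $J\ni\phi$. Therefore
$$\varsigma_{p,W}(\phi)\le\max\Big\{2,\frac{\ln(1/\theta)}{\ln\lambda}\Big\}.$$
The right side equals $\kappa(\phi)$ for $W_{\rm R}$ and is finite for $W_{\rm G}$. Corollary 1 gives the reverse inequality for $W_{\rm R}$, and it gives infinite smoothness at all orders $\alpha\ge1/2$ on both channels. ∎
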